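# Local Resolvents for All Norm-Based Hypergraph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Local algorithms for Personalized PageRank rely on heat flowing only from high values to low ones. General norm-based hypergraph Laplacians lack this property, and the resolvent algorithm of Ameranis, Chen, DePavia, Orecchia and Tani makes $O(1/((\lambda+\lambda_G)\epsilon^2))$ passes over the entire hypergraph. We remove the dependence on the size of the hypergraph, for every choice of hyperedge norms.

Our bounds depend on an exponent $\alpha\in(0,1]$, which equals $1$ for submodular and monotone potentials and is positive for every norm. Let $r$ be the rank, $S$ the volume of the seed's support, and $\kappa=1+1/(\lambda+\epsilon\lambda_G)$. For fixed $\alpha$ and $k=S\kappa\epsilon^{1-2/\alpha}$, we compute an $\epsilon$-approximate resolvent in time $r^{O(1)}k^{1+o(1)}/\epsilon^2$, exploring volume $k(rk)^{o(1)}$. Some instances require $\Omega(k)$ nonzero entries. Uniformly over all norms, the running time is $S^{1+o(1)}(\kappa\log r/\epsilon)^{O(\sqrt\kappa\log r)}$, and the order of this exponent is optimal too.

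## 1 Introduction

Personalized PageRank (PPR) is a basic tool in clustering and semi-supervised learning, largely because it can be computed locally. On a graph, the push method of Andersen, Chung and Lang [3] approximates the PPR vector of a seed without reading most of the input.

The reason is conservation of mass. Heat moves from high values to low ones and its total amount never grows, so only a small region can receive a significant share of it.

**From graphs to hypergraphs.** Ameranis, Chen, DePavia, Orecchia and Tani [1] introduced hypergraph Laplacians in which each hyperedge carries an arbitrary norm. The resolvents of these operators include hypergraph PPR vectors and solutions of hypergraph Laplacian systems. Their main theorem [1, Theorem 6.2] computes a multiplicative $\epsilon$-approximation in $O(1/((\lambda+\lambda_G)\epsilon^2))$ iterations, where $\lambda$ is the resolvent parameter and $\lambda_G$ is the spectral gap.

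Every iteration costs time linear in the size of the hypergraph, even when the seed is a single vertex. The usual argument for locality does not apply here. A general norm can act like an electrical transformer, turning a small current at high voltage into a large current at low voltage.

**This paper.** We measure how much amplification a norm permits, and show that this determines how far a resolvent can spread. We then give an algorithm whose running time is independent of the size of the hypergraph. For any fixed finite family of norms and fixed $\epsilon$, it computes the PPR vector of a vertex $v$ in total time $(d_v/\lambda)^{1+o(1)}$, where $d_v$ is the degree of $v$ and $\lambda\le1$.

**Other related work on hypergraph resolvents.** Further global algorithms appear in [2, 14]. The fastest is due to Yoshida [21]. It reaches high accuracy in time almost linear in the size of the hypergraph, with no dependence on the gap. It applies to the standard $\ell_\infty$ potential and reads the whole input.

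Published local methods concern submodular cut functions. Liu et al. [16] give a push method for cardinality-based ones. Fountoulakis, Li and Yang [11] introduce a diffusion with sparse optima for general submodular ones. Chaitanya, Dalleiger and Ruiz [6] solve it by local subgradient steps, with a volume bound in terms of quantities realized during the run.

On graphs, recent work [10, 22] has accelerated local PPR, and Li, Xu, Yang and Zhou [15] obtain a nearly optimal bound. We claim no improvement for graphs. To our knowledge, no comparable bound was known for general hyperedge norms.

## 2 Background: norm-based potentials and resolvents

Let $G=(V,E,w)$ be a hypergraph without isolated vertices, with hyperedges of size at most $r$, where $r\ge2$. Write $d_v=\sum_{h\ni v}w_h$, $D=\operatorname{diag}(d)$ and $\operatorname{vol}(A)=\sum_{v\in A}d_v$.

**Potentials.** As in [1], each hyperedge has a norm $\|\cdot\|_h$, and
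$$N_h(x)=\min_{u\in\mathbb R}\|x_h-u\mathbf 1\|_h,\qquad U(x)=\frac12\sum_{h\in E}w_hN_h(x)^2 .$$

**Assumption 2.1.** For every $h$, we have $\|\cdot\|_h\le\|\cdot\|_2$ and $w_h\ge1$.

The first condition is the normalization of [1]. The second fixes the unit of volume, and can be arranged by rescaling all weights together with the seed. The spectral gap $\lambda_G\in[0,1]$ is the minimum of $2U(x)/\|x\|_D^2$ over nonzero $x\perp_D\mathbf 1$.

**Resolvents.** Given $\lambda\ge0$ and a seed $s\neq0$, the resolvent problem is
$$W=\max_{x\in\mathbb R^V}J(x),\qquad J(x)=\langle s,x\rangle-U(x)-\frac\lambda2\|x\|_D^2 .$$
If $\lambda=0$, we assume $\lambda_G>0$ and $s\perp\mathbf 1$. An *$\epsilon$-approximation* is a vector $x$ with $J(x)\ge(1-\epsilon)W$. This is the guarantee of [1], with the sign reversed. Our parameters are
$$S=\operatorname{vol}(\operatorname{supp}s),\qquad \gamma=\lambda+\epsilon\lambda_G,\qquad \kappa=1+1/\gamma .$$
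Any known nonnegative lower bound may replace $\lambda_G$, provided $\gamma>0$.

**Local access.** The algorithm knows $r$ and $\operatorname{vol}(V)$. It can look up the degree and incident hyperedges of a vertex, and the weight and members of a hyperedge. It accesses a norm only by requesting a subgradient of $\frac12N_h^2$ at a point. Running time counts these requests and real arithmetic operations. The output has the form $y+t\mathbf 1$, with $y$ listed by its nonzero entries.

## 3 Our contributions

- In Section 4, we introduce *$\alpha$-Markov potentials*. The case $\alpha=1$ contains submodular cut functions and monotone norms. Every norm-based potential is $\alpha$-Markov for some $\alpha>0$.
- In Section 5, we state our main result, a *local resolvent algorithm for all norm-based potentials*. It rests on a bound for the flux leaving an arbitrary region, which takes the place of conservation of mass.
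- In Section 6, we give a *first-order method that explores the hypergraph as it runs*. It charges each explored vertex to progress in a dual objective.
- In Section 7, we prove *matching lower bounds* on the size of any approximate solution.

**Paper organization.** Section A of the Supplementary Material fixes notation and states the results we import. Section B contains all proofs.

## 4 Hypergraph potentials and their Markov exponent

For $\alpha\in(0,1]$, let $\mathcal T_\alpha$ be the set of functions $\varphi(y)=y\,\omega(|y|)$ such that $\omega:[0,\infty)\to(0,\infty)$ is nonincreasing and $t^\alpha\omega(t)$ is nondecreasing. These functions are odd and nondecreasing. We apply them to vectors entrywise.

**Definition 4.1.** A seminorm $N$ that vanishes on constants is *$\alpha$-Markov* if
$$\langle z,\varphi(x)\rangle\ge0\qquad\text{for all }x,\quad z\in\partial(\tfrac12N^2)(x),\quad \varphi\in\mathcal T_\alpha .$$
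The potential $U$ is $\alpha$-Markov if every $N_h$ is.

Letting $\varphi$ tend to $\operatorname{sgn}(y)|y|^{1-\alpha}$ shows that heat diffusion for such a potential does not increase the degree-weighted $\ell_{2-\alpha}$ norm. Testing an equation against powers of its solution is Moser's technique [17]. Our definition is a discrete, nonlinear relative of $L^p$-dissipativity [9] and $p$-ellipticity [5].

Write $\operatorname{osc}_h(x)=\max_{v\in h}x_v-\min_{v\in h}x_v$.

**Lemma 4.2.**

1. *If $\|\cdot\|_h$ is monotone in the absolute values of the coordinates, or $N_h$ is the Lovász extension of a symmetric submodular cut function, then $N_h$ is $1$-Markov.*
2. *If $b\operatorname{osc}_h\le N_h\le\chi b\operatorname{osc}_h$ for some $b>0$ and $\chi\ge1$, then $N_h$ is $\frac1{2\chi}$-Markov.*

By equivalence of norms, the second part covers every norm. Hence any fixed finite family of norms has $\alpha=\Omega(1)$, whatever the hypergraph and its weights.

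The exponent can be arbitrarily small. However, an approximate form of the inequality holds uniformly over all norms.

**Lemma 4.3.** *Let $\alpha\le1/\log r$ and $\tau>0$, and let $\varphi\in\mathcal T_\alpha$ have $\omega$ constant on $[0,\tau]$. For every hyperedge $h$ and every $z\in\partial(\frac12N_h^2)(x)$,*
$$\langle z,\varphi(x)\rangle\ge-(\alpha\log r)^2\sum_{v\in h:\,|x_v|>\tau}x_v\varphi(x_v).$$

The Markov property also makes a hyperedge comparable to a weighted graph.

**Lemma 4.4.** *Let $M$ be an $\alpha$-Markov seminorm on $\mathbb R^h$ that vanishes exactly on constants. Put $c_{ij}=\min\{M(x):x_i-x_j=1\}$. Then*
$$\max_{i<j}c_{ij}|x_i-x_j|\le M(x)\le\frac{64r}{\alpha^3}\sum_{i<j}c_{ij}|x_i-x_j| .$$

## 5 Resolvents on hypergraphs in local time

**Theorem 5.1 (Main theorem).** *Let $\epsilon\in(0,1/2]$. There is an algorithm that finds a set $A\subseteq V$, reads only the hyperedges meeting $A$, and with probability at least $9/10$ returns an $\epsilon$-approximation $y+t\mathbf 1$ with $\operatorname{supp}y\subseteq A$. It has the following guarantees.*

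1. *Suppose it is given $\alpha$ such that $U$ is $\alpha$-Markov, and let*
$$k=S\kappa\left(\frac{120}{\alpha\epsilon}\right)^{2/\alpha-1}.$$
*Then $\operatorname{vol}(A)\le k\,(rk)^{o(1)}$, and the expected running time is $(r/\alpha)^{O(1)}k^{1+o(1)}/\epsilon^2$.*
2. *With no assumption on the norms beyond Assumption 2.1, both $\operatorname{vol}(A)$ and the expected running time are at most*
$$S^{1+o(1)}\left(\frac{\kappa\log r}{\epsilon}\right)^{O(\sqrt\kappa\,\log r)}.$$

Neither bound involves $|V|$, $|E|$ or the maximum degree. For fixed $r$, $\alpha$ and $\epsilon$, the first replaces the size of the hypergraph in the bound of [1] by the volume of the seed, up to a subpolynomial factor.

For the rest of this section and in Section 6, we assume $\epsilon\le1/10$ and aim for a $20\epsilon$-approximation. Call $\alpha$ *admissible* if $U$ is $\alpha$-Markov or $\alpha=1/(\sqrt\kappa\log r)$.

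**Regularization.** Put $a=\epsilon\gamma/2$ and
$$M_h^2=w_h\big(N_h^2+a\operatorname{osc}_h^2\big),\qquad \hat F(x)=\frac12\sum_hM_h(x)^2+\frac\gamma2\|x\|_D^2 .$$
Let $\hat J(x)=\langle s,x\rangle-\hat F(x)$. Denote its maximum by $\hat W$, and its maximum over vectors supported on $A$ by $\hat W_A$.

**Lemma 5.2.** *If $\hat J(y)\ge(1-\delta)\hat W$, then $\max_tJ(y+t\mathbf 1)\ge(1-2\epsilon-\delta)W$.*

**Flux through a boundary.** Let $\partial A$ be the set of vertices outside $A$ that share a hyperedge with $A$. For $x\in\mathbb R^{A\cup\partial A}$, define
$$F_A(x)=\frac12\sum_{h\cap A\ne\emptyset}M_h(x)^2+\frac\gamma2\sum_{v\in A}d_vx_v^2 .$$
The next lemma says that the seed can be routed at nearly optimal energy while little flow leaves $A$. The bound on that flow is the same for every $A$.

**Lemma 5.3.** *Let $\alpha$ be admissible and $A\supseteq\operatorname{supp}s$. There are a vector $x$, a subgradient $z\in\partial F_A(x)$, and a vector $p$ supported on $\partial A$, such that*
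$$s=z+p,\qquad F_A(x)\le(1+\epsilon)\hat W_A,\qquad \|p\|_1\le\Delta:=4\|s\|_1\left(\frac6{\alpha\epsilon}\right)^{1/\alpha-1}.$$

It remains to find a small set $A$ with $\hat W_A$ close to $\hat W$. On that set, we finish with the mirror descent method of [1]. We run it with a graph preconditioner, an idea also suggested in [1].

## 6 A first-order method that explores the hypergraph

Our method minimizes a smoothed [18] dual objective by small steps along cycles. Such steps come from the flow algorithms of [7, 4], and we use the data structure of [8] to take them. As in [3, 19], a vertex is explored once it absorbs flow proportional to its degree.

**Lemma 6.1.** *Let $\beta=64r^4/\alpha^3$ if $U$ is $\alpha$-Markov, and let $\beta=r^3\sqrt{1+r/a}$ in general. For any hyperedge $h$, in time $(r\log(\kappa/\epsilon))^{O(1)}$, one can find a spanning tree on $h$ with weights $c_e>0$ such that*
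$$\|\zeta\|_2\le M_h(x)\le\beta\|\zeta\|_2\quad\text{for all }x,\qquad\text{where }\zeta=\big(c_e(x_i-x_j)\big)_{e=(i,j)} .$$

**The network.** Its nodes are $A\cup\partial A$ and a ground node, whose potential is zero. It contains the arbitrarily oriented tree of every hyperedge meeting $A$. Each vertex $v$ also has a *sink arc* to ground, whose flow we denote by $f_v$.

A *block* is either one of the trees, or the sink arc of a vertex $v\in A$ with weight $c_e=\sqrt{\gamma d_v}$. Sink arcs of vertices in $\partial A$ are *boundary arcs*, and $f_\partial$ is the flow on them.

For a block $b$, let $\zeta_b(x)$ be its vector of weighted potential differences. Each block has a norm $|\cdot|_b$, induced by $M_h$ for a tree and equal to the absolute value for a sink arc. These satisfy
$$F_A(x)=\frac12\sum_b|\zeta_b(x)|_b^2,\qquad \|\cdot\|_2\le|\cdot|_b\le\beta\|\cdot\|_2 .$$
For a flow $f$, put $u_b=(f_e/c_e)_{e\in b}$. Its smoothed energy is
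$$\tilde C(f)=\sum_b\max_\zeta\Big(\langle u_b,\zeta\rangle-\frac12|\zeta|_b^2-\frac\epsilon2\|\zeta\|_2^2\Big).$$

**Parameters.** Scale the seed so that $\|s\|_{D^{-1}}^2=4(1+\gamma)$, and set
$$k_0=S\kappa\Big(\frac6{\alpha\epsilon}\Big)^{2/\alpha-1},\qquad \rho=\frac{\gamma\epsilon}{4\Delta},\qquad P=2+\log\frac{2\kappa}\epsilon .$$
Let $\eta=q(m)/6$, where $q(m)=m^{-o(1)}$ is given by Theorem A.1 and $m$ is the least power of two with $m\ge700rPk_0/\eta$. Then $m=(rk_0)^{1+o(1)}$.

The algorithm works in phases. The phase with error parameter $\Gamma$ uses
$$K=\frac\Gamma\Delta,\qquad \xi^2=\frac{\epsilon\Gamma}{m\beta^2},\qquad \mu=\frac{\epsilon\xi^2}r .$$
Arcs in blocks have length $\ell_e=\xi/c_e$, and boundary arcs have length $K$. The objective of the phase is
$$\Phi(f)=\tilde C(f)+\sum_{v\in\partial A}H(f_v),\qquad H(y)=2\sqrt{K^2y^2+4\mu^2}-4\mu .$$

> **Algorithm 1: Explore**
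>
> 1. Set $A=\operatorname{supp}s$. Put flow $s_v$ on each sink arc and zero on all other arcs.
> 2. For $\Gamma=2\kappa,\kappa,\kappa/2,\dots$, ending with the first value that is at most $\epsilon$:
>    - Start the solver of Theorem A.1 on the current flow, with step size $\eta\mu$. Treat every arc as reported, and call Refresh.
>    - Alternate Step and Refresh until Step gives its certificate. If the number of circulations added in this phase reaches $\lfloor8\Gamma/(\eta^2\mu)\rfloor$, stop and return $A$.
> 3. Return $A$.
>
> **Refresh.** Move into $A$ every $v\in\partial A$ whose sink arc was just reported with $|f_v|\ge\rho d_v$. Insert the resulting new arcs with zero flow. On every block or boundary arc affected by a report, an insertion or a move, reset the lengths and set $g_e$ to $\partial_e\Phi(\tilde f)$, with error at most $\eta\ell_e$. Here $\tilde f$ holds the last reported flow values.

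**Theorem 6.2.** *Let $\alpha$ be admissible and $\gamma\le1/\epsilon$. Algorithm 1 is deterministic and runs in time $r^{O(1)}\beta^2m^{1+o(1)}/\epsilon^2$. Its output satisfies*
$$\operatorname{vol}(A)\le345Pk_0/\eta,\qquad \hat W_A\ge(1-17\epsilon)\hat W .$$

The essential choice is the length of the boundary arcs. Long boundary arcs force any step that moves much flow across the boundary to make much progress, and this limits the explored volume. Lemma 5.3 shows that they can be as long as $\Gamma/\Delta$ without stopping the descent too early.

## 7 Lower bounds

Call $x$ *$n$-sparse* if $x-t\mathbf 1$ has fewer than $n$ nonzero entries for some $t$. Our lower bounds concern the size of the output, so they hold for every algorithm that lists its answer in this form.

**Theorem 7.1.** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Let $S/8$ and $1/\lambda$ be positive integers, and let $\epsilon\le c_\alpha$. Some $\alpha$-Markov instance with these parameters has no $\epsilon$-approximation that is $(c_\alpha S\lambda^{-1}\epsilon^{1-2/\alpha})$-sparse.*

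These instances have $\kappa\le2/\lambda$ and $r=O(k)$. For every fixed $\alpha$, the volume bound in Theorem 5.1(1) is therefore optimal up to a factor $k^{o(1)}$.

**Theorem 7.2.** *Let $b\ge2$ be an integer, $0<\lambda\le1/16$ and $\epsilon\le\lambda^2$. Put $L=\lfloor\ln(1/\epsilon)/(16\sqrt\lambda)\rfloor$. Some connected instance with $r=2b+2$ and $S=6$ has no $\epsilon$-approximation that is $(b^L/2)$-sparse. For $b=2$, the instance is $(\sqrt\lambda/6)$-Markov.*

Here $b^L=(1/\epsilon)^{\Omega(\sqrt\kappa\log r)}$, so the exponent in Theorem 5.1(2) has the optimal order. The case $b=2$ shows that an exponent of order $1/\alpha$ is necessary already at rank six.

Two gaps remain. Our running time exceeds the explored volume by roughly $(r/\alpha)^{O(1)}\epsilon^{-2}$. Also, the lower bounds have $\lambda>0$, and we do not claim that the factor $\epsilon$ multiplying $\lambda_G$ in $\gamma$ is necessary.

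## References

[1] K. Ameranis, A. Chen, A. DePavia, L. Orecchia, E. Tani. Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians. arXiv:2307.11042, 2023.

[2] K. Ameranis, A. DePavia, L. Orecchia, E. Tani. Fast algorithms for hypergraph PageRank with applications to semi-supervised learning. ICML, 2024.

[3] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[4] J. van den Brand, Y. P. Liu, A. Sidford. Dynamic maxflow via dynamic interior point methods. STOC, 2023.

[5] A. Carbonaro, O. Dragičević. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. J. Eur. Math. Soc., 2020.

[6] M. Chaitanya, S. Dalleiger, L. Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.

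[8] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. STOC, 2024. arXiv:2311.18295.

[9] A. Cialdea, V. Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. J. Math. Pures Appl., 2005.

[10] G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[11] K. Fountoulakis, P. Li, S. Yang. Local hyper-flow diffusion. NeurIPS, 2021.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS, 2016.

[14] P. Li, N. He, O. Milenkovic. Quadratic decomposable submodular function minimization. NeurIPS, 2018.

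[15] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

[16] M. Liu, N. Veldt, H. Song, P. Li, D. Gleich. Strongly local hypergraph diffusions for clustering and semi-supervised learning. WWW, 2021.

[17] J. Moser. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. Comm. Pure Appl. Math., 1960.

[18] Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

[19] L. Orecchia, Z. A. Zhu. Flow-based algorithms for local graph clustering. SODA, 2014.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

[22] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

# Supplementary Material

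## A Notation and mathematical preliminaries

We write $\log$ for the logarithm to base two, and $\mathbf 1_B$ for the indicator vector of a set $B$.

**Subgradients and convexity.** We use standard subdifferential calculus [20]. If $N$ is a seminorm and $z\in\partial(\frac12N^2)(x)$, then
$$\langle z,x\rangle=N(x)^2,\qquad |\langle z,y\rangle|\le N(x)N(y)\quad\text{for all }y. \tag{1}$$
In particular, a subgradient request also evaluates $N$. We solve convex problems on a single hyperedge by the ellipsoid method [12]. Its cost is polynomial in $r$ and in the logarithms of the radius, the Lipschitz constant and the inverse accuracy.

**Flows.** Flows may take either sign. A flow *routes $s$* if its net outflow is $s_v$ at every node $v$ other than ground. A *circulation* has zero net outflow everywhere. For arc lengths $\ell$, we write $\ell f$ and $f/\ell$ for the entrywise product and quotient.

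**Theorem A.1** (Min-ratio cycle solver, [8, Section 3]). *There are a function $q(m)\in(0,1]$ with $1/q(m)=m^{o(1)}$ and a deterministic data structure with the following behaviour. It maintains a flow $f$ on a multigraph with $O(m)$ nodes and at most $m$ arcs. It is given lengths $\ell$, gradients $g$ and a step size $\delta$, where $\ell_e^{\pm1}$, $|g_e|$ and $\delta^{\pm1}$ are at most $m^{O(1)}$.*

*One may insert an arc with zero flow, change the length and gradient of an arc, or call Step. A call to Step does one of two things:*

- *It certifies that $\langle g,\sigma\rangle\ge-\frac12\|\ell\sigma\|_1$ for every circulation $\sigma$.*
- *It adds to $f$ a circulation $\sigma$ with $\|\ell\sigma\|_1\le\delta$ and $\langle g,\sigma\rangle\le-q\delta$. It then reports the flow on some arcs, so that the last reported values $\tilde f$ satisfy $\|\ell(f-\tilde f)\|_\infty\le\delta$.*

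*The amortized number of reports per Step is $m^{o(1)}$. Any $t\le m^{O(1)}$ adaptively chosen operations, including initialization and output of the final flow, take time $(m+t)m^{o(1)}$.*

This is the solver of [8] with quality parameter $q$, step parameter $q\delta$ and accuracy $\delta$. Changing the data of an arc is an ordinary update of its fully dynamic cycle structure. We assign newly discovered vertices to initially isolated nodes.

**Theorem A.2** ([1, Theorem 7.2]). *Let $F$ be half a squared norm, and let $R\succ0$ satisfy $l\|x\|_R^2\le2F(x)\le u\|x\|_R^2$ for all $x$, where $l>0$. A point attaining at least $1-\epsilon$ times $\max_x(\langle s,x\rangle-F(x))$ can be found in $O(u/(l\epsilon^2))$ iterations. Each iteration uses one subgradient of $F$, and $O(1)$ vector operations and applications of $R^{-1}$.*

**Theorem A.3** ([13]). *Given the Laplacian $L$ of a connected weighted graph with at most $m$ edges, one can compute in expected time $m\log^{O(1)}m$ a factorized matrix $Z$ such that $\frac12L\preceq Z\preceq\frac32L$ with probability at least $9/10$. Linear systems in $Z$ can be solved in time $m\log^{O(1)}m$.*

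## B Deferred proofs

### B.1 Deferred proofs from Section 4

Let $\varphi\in\mathcal T_\alpha$ and $0<t\le R$. The two monotonicity conditions and the weighted AM–GM inequality give
$$0\le\varphi(t)-\omega(R)t\le\omega(R)\big(R^\alpha t^{1-\alpha}-t\big)\le\alpha\omega(R)(R-t).$$
Since $\varphi$ is odd,
$$|\varphi(y)-\omega(R)y|\le\alpha\omega(R)(R-|y|)\qquad\text{whenever }|y|\le R. \tag{2}$$

**Proof of Lemma 4.2.** For the first part, we claim that $N_h(\psi(x))\le N_h(x)$ for every nondecreasing $1$-Lipschitz function $\psi$. For a monotone norm, this follows from $|\psi(x_v)-\psi(u)|\le|x_v-u|$. A Lovász extension is the sum of the gaps between consecutive values of $x$, each multiplied by a nonnegative cut value. Applying $\psi$ preserves the order and does not enlarge any gap, so the claim holds in this case too.

For small $t>0$, the map $y\mapsto y-t\varphi(y)$ is nondecreasing and $1$-Lipschitz on the finitely many values of $x$. It therefore extends to such a function $\psi$. The subgradient inequality gives
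$$-t\langle z,\varphi(x)\rangle\le\tfrac12N_h(x-t\varphi(x))^2-\tfrac12N_h(x)^2\le0 .$$

For the second part, let $x\in\mathbb R^h$ and $R=\|x\|_\infty$, and write $\varphi(x)=\omega(R)x+e$. By (2), $\|e\|_\infty\le\alpha\omega(R)\operatorname{osc}_h(x)$. Hence $N_h(e)\le2\alpha\chi\,\omega(R)N_h(x)$. By (1),
$$\langle z,\varphi(x)\rangle\ge\omega(R)(1-2\alpha\chi)N_h(x)^2,$$
which is zero for $\alpha=1/(2\chi)$. ∎

**Proof of Lemma 4.3.** Regard $x$ as a vector in $\mathbb R^h$. Put $R=\max\{\tau,\|x\|_\infty/r\}$, $\omega_0=\omega(R)$ and $I=\{v:|x_v|>R\}$. Write $\varphi(x)=\omega_0x+e$.

For $v\in I$, we have $|x_v|\le rR$, so $r^{-\alpha}\omega_0\le\omega(|x_v|)\le\omega_0$. Since $r^\alpha\le2$, it follows that
$$|e_v|\le\alpha(\ln r)\,\omega_0|x_v|,\qquad \omega_0x_v^2\le2x_v\varphi(x_v).$$

If $R=\tau$, then $e$ vanishes outside $I$. Otherwise $I$ contains a coordinate of largest magnitude, and (2) gives $|e_v|\le\alpha\omega_0\|x\|_\infty/r$ outside $I$. In both cases,
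$$\|e\|_2^2\le\alpha^2\omega_0^2\Big(\ln^2r+\frac1r\Big)\sum_{v\in I}x_v^2\le2\omega_0(\alpha\log r)^2\sum_{v\in I}x_v\varphi(x_v).$$
By (1) and Assumption 2.1,
$$\langle z,\varphi(x)\rangle\ge\omega_0N_h(x)^2-N_h(x)\|e\|_2\ge-\frac{\|e\|_2^2}{4\omega_0}.$$
Every $v\in I$ has $|x_v|>\tau$, so the lemma follows. ∎

**Proof of Lemma 4.4.** The lower bound follows from the definition of $c_{ij}$. We prove the upper bound in three steps.

*Step 1: if $\psi$ is continuous and piecewise linear with slopes in $[1-\alpha,1]$, then $\langle z,\psi(x)\rangle\ge0$ for every $z\in\partial(\frac12M^2)(x)$.*

By continuity, we may assume that all slopes are less than $1$. The subdifferential is invariant under constant shifts and $z\perp\mathbf 1$, so we may also assume $x\in[0,R]^h$ and $\psi(0)=0$.

For large $c$, define an odd function $\varphi$ by $\varphi(t)=t$ on $[0,c]$ and $\varphi(c+y)=c+\psi(y)$ for $y\in[0,R]$. Keep $\varphi(t)/t$ constant beyond $c+R$. On $[c,c+R]$, the ratio $\varphi(t)/t$ is at most $1$ and tends uniformly to $1$ as $c\to\infty$. For large $c$, we therefore have
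$$(1-\alpha)\varphi(t)/t\le\varphi'(t)\le\varphi(t)/t\quad\text{for almost every }t>0.$$
This means that $\varphi\in\mathcal T_\alpha$. Hence $\langle z,\psi(x)\rangle=\langle z,\varphi(x+c\mathbf 1)\rangle\ge0$.

*Step 2: if $\emptyset\ne B\subsetneq h$ has gap $g=\min_Bx-\max_{h\setminus B}x>0$, then*
$$gM(\mathbf 1_B)\le(4/\alpha)M(x). \tag{3}$$

For $t\ge1$, let $y_t=x+(t-1)g\mathbf 1_B$, in which $B$ has gap $tg$. Apply Step 1 at $y_t$, with slope $1-\alpha$ in this gap and slope $1$ elsewhere. For every subgradient $z$ at $y_t$, we get $\alpha tg\langle z,\mathbf 1_B\rangle\le M(y_t)^2$.

Thus $\frac{d}{dt}\ln M(y_t)\le1/(\alpha t)$ almost everywhere, and $M(y_{1+\alpha})\le(1+\alpha)^{1/\alpha}M(x)\le3M(x)$. Since $y_{1+\alpha}-x=\alpha g\mathbf 1_B$, the triangle inequality proves (3).

*Step 3: from pairs to cuts.* A minimizer defining $c_{ij}$ has an upper level set $B_{ij}$ that contains $i$, omits $j$, and has gap at least $1/r$. By (3), $M(\mathbf 1_{B_{ij}})\le4rc_{ij}/\alpha$.

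Fix $\emptyset\ne B\subsetneq h$. For $i\in B$, the set $B_i=\bigcap_{j\notin B}B_{ij}$ satisfies $i\in B_i\subseteq B$. It is the top level set of $\sum_{j\notin B}\mathbf 1_{B_{ij}}$, with gap at least $1$. Similarly, $B$ is an upper level set of $\sum_{i\in B}\mathbf 1_{B_i}$, with gap at least $1$. Two more applications of (3) give
$$M(\mathbf 1_B)\le\frac{64r}{\alpha^3}\sum_{i\in B,\ j\notin B}c_{ij}.$$
Finally, write $x$ as a constant plus the indicators of its upper level sets, weighted by their gaps, and apply the triangle inequality. ∎

### B.2 Deferred proofs from Section 5

Since $\operatorname{osc}_h(x)^2\le2\|x_h\|_2^2$, the oscillation terms contribute at most $\frac{\epsilon\gamma}2\|x\|_D^2$ to $\hat F$. In particular,
$$\frac\gamma2\|x\|_D^2\le\hat F(x)\le\frac{1+\gamma+\epsilon\gamma}2\|x\|_D^2 . \tag{4}$$

**Proof of Lemma 5.2.** Let $F=U+\frac\lambda2\|\cdot\|_D^2$. We have $\hat F\ge F$, so $\hat J\le J$ and $\hat W\le W$. For $x\perp_D\mathbf 1$,
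$$\hat F(x)-F(x)\le\frac{\epsilon(\lambda_G+\gamma)}2\|x\|_D^2\le2\epsilon F(x).$$
Let $W^\perp$ and $\hat W^\perp$ be the maxima of $J$ and $\hat J$ on this subspace. By homogeneity, $\hat W^\perp\ge W^\perp/(1+2\epsilon)$.

Both objectives split as a sum over this subspace and the constants. The projection $y^\perp$ of $y$ onto the subspace therefore satisfies
$$J(y^\perp)\ge\hat J(y^\perp)\ge\hat W^\perp-\delta\hat W\ge W^\perp-(2\epsilon+\delta)W .$$
Adding the best constant contributes exactly $W-W^\perp$. ∎

**Proof of Lemma 5.3.** For $\tau\ge0$, define
$$Y(\tau)=\max\big\{\langle s,x\rangle-F_A(x):\ |x_v|\le\tau\text{ for all }v\in\partial A\big\}.$$
This function is concave and nondecreasing, with $Y(0)=\hat W_A>0$. It is continuous at zero, because the maximizers stay bounded as $\tau\to0$.

Put $T=\hat W_A/\|s\|_1$. Fix $\tau\in(0,T]$ and a maximizer $x$. Optimality gives $s=z+p$, where $z\in\partial F_A(x)$, the vector $p$ is supported on $\partial A$, and $x_v=\tau\operatorname{sgn}p_v$ whenever $p_v\neq0$. By (1),
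$$Y(\tau)=F_A(x)+\tau\|p\|_1,\qquad \langle s,x\rangle=2F_A(x)+\tau\|p\|_1\le2Y(\tau).$$
If $x'$ is feasible for $\tau'$, the subgradient inequality gives
$$\langle s,x'\rangle-F_A(x')\le F_A(x)+\langle p,x'\rangle\le Y(\tau)+(\tau'-\tau)\|p\|_1 .$$
Hence $Y'(\tau)=\|p\|_1$ wherever $Y$ is differentiable.

We bound $\|p\|_1$ by testing against the function $\varphi\in\mathcal T_\alpha$ with
$$\omega(t)=\begin{cases}(T/\tau)^\alpha,&t\le\tau,\\ (T/t)^\alpha,&\tau\le t\le T,\\ 1,&t\ge T.\end{cases}$$
We claim that $\langle z,\varphi(x)\rangle\ge0$. Split $z$ according to the terms of $F_A$.

- The oscillation terms contribute nonnegatively, by Lemma 4.2(1) for the $\ell_\infty$ norm.
- The diagonal term contributes $\gamma\sum_{v\in A}d_vx_v\varphi(x_v)\ge0$.
- If $U$ is $\alpha$-Markov, the terms $N_h$ contribute nonnegatively. Otherwise $\alpha=1/(\sqrt\kappa\log r)$. Every vertex with $|x_v|>\tau$ lies in $A$, so by Lemma 4.3 these terms contribute at least $-\kappa^{-1}\sum_{v\in A}d_vx_v\varphi(x_v)$.

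Since $\kappa^{-1}\le\gamma$, the claim follows. Using also $|\varphi(y)-y|\le T$, we obtain
$$T^\alpha\tau^{1-\alpha}\|p\|_1=\langle p,\varphi(x)\rangle\le\langle s,\varphi(x)\rangle\le\langle s,x\rangle+T\|s\|_1\le3Y(\tau). \tag{5}$$
Thus $(\ln Y)'(\tau)\le3T^{-\alpha}\tau^{\alpha-1}$ almost everywhere on $(0,T]$. Integration gives
$$Y(\tau)\le\hat W_A\exp\Big(\frac3\alpha\Big(\frac\tau T\Big)^\alpha\Big).$$
Choose $\tau$ with $(\tau/T)^\alpha=\alpha\epsilon/6$. Then $F_A(x)\le Y(\tau)\le(1+\epsilon)\hat W_A$. Finally, (5) gives
$$\|p\|_1\le3(1+\epsilon)\|s\|_1(T/\tau)^{1-\alpha}\le\Delta .\qquad∎$$

**Proof of Theorem 5.1.** We use Lemma 6.1 and Theorem 6.2, proved below. Run everything with $\epsilon/20$ in place of $\epsilon$, which increases $\kappa$ by a factor of at most $20$. Until the last paragraph, $\epsilon$ and $\kappa$ denote these new values.

If $\gamma>1/\epsilon$, take $A=\operatorname{supp}s$. Applying (4) to multiples of $D^{-1}s$ shows that $\hat W_A\ge\hat W/(1+2\epsilon)$. Otherwise, obtain $A$ from Theorem 6.2. In both cases $\hat W_A\ge(1-17\epsilon)\hat W$, and the network has at most $m$ arcs.

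For $y$ supported on $A$, the form $Q(y)=\sum_b\|\zeta_b(y)\|_2^2$ satisfies $Q\le2\hat F\le\beta^2Q$. It is the Laplacian form of the connected graph obtained by contracting $\partial A$ into ground. Apply Theorem A.3 to this graph, and let $R$ be $Z$ with the ground row and column removed.

On success, $R\succ0$, and $R^{-1}$ is applied by solving a system in $Z$ and subtracting the ground potential. Theorem A.2, with $u/l\le3\beta^2$, then finds $y$ with $\hat J(y)\ge(1-18\epsilon)\hat W$ in $O(\beta^2/\epsilon^2)$ iterations. By Lemma 5.2, the best shift $y+t\mathbf 1$ is a $20\epsilon$-approximation. This shift is $t=0$ if $\lambda=0$, and otherwise
$$t=\frac{\langle s,\mathbf 1\rangle/\lambda-\langle d,y\rangle}{\operatorname{vol}(V)} .$$
We then undo the scaling of the seed.

The total expected time is $r^{O(1)}\beta^2(rk_0)^{1+o(1)}/\epsilon^2$. In part 1, we have $k_0=O(k)$ and $\beta=64r^4/\alpha^3$, which gives the stated bounds. In part 2, we take $\alpha=1/(\sqrt\kappa\log r)$. Then $\beta=(r\kappa/\epsilon)^{O(1)}$ and $k_0\le S(\kappa\log r/\epsilon)^{O(\sqrt\kappa\log r)}$. Powers of $r$ are absorbed because $r\le(1/\epsilon)^{\log r}$. ∎

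### B.3 Deferred proofs from Section 6

**Proof of Lemma 6.1.** Define $c_{ij}$ from $M_h$ as in Lemma 4.4. We have
$$\sqrt{w_ha}\,\operatorname{osc}_h\le M_h\le\sqrt{w_h(r+a)}\,\operatorname{osc}_h . \tag{6}$$
We claim that $M_h(x)\le\beta r^{-3}\sum_{i<j}c_{ij}|x_i-x_j|$. In general, this follows from (6), since $c_{ij}\ge\sqrt{w_ha}$. If $N_h$ is $\alpha$-Markov, then so is $M_h$ by the sum rule, and Lemma 4.4 applies.

The ellipsoid method finds numbers $\tilde c_{ij}\in[c_{ij}/2,c_{ij}]$ in the stated time, because (6) bounds the conditioning of these problems. Take a maximum spanning tree for $\tilde c$, and give its edges the weights $c_e=\tilde c_e/\sqrt r$. Each entry of $\zeta$ has magnitude at most $M_h(x)/\sqrt r$, so $\|\zeta\|_2\le M_h(x)$.

Every edge $e$ on the tree path from $i$ to $j$ has $\tilde c_e\ge\tilde c_{ij}$. Therefore
$$c_{ij}|x_i-x_j|\le2\sqrt r\,\|\zeta\|_1\le2r\|\zeta\|_2 .$$
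Summing over at most $r^2/2$ pairs proves the upper bound. ∎

**Proof of Theorem 6.2.** By (4) and the scaling of $s$,
$$1\le\hat W_A\le\hat W\le2\kappa\qquad\text{for every }A\supseteq\operatorname{supp}s .$$
Cauchy–Schwarz gives $\|s\|_1^2\le4(1+\gamma)S$, so $\Delta/\rho=4\Delta^2/(\gamma\epsilon)\le43k_0\le m$. There are at most $P$ phases, and each has $\Gamma>\epsilon/2$. The definitions of the parameters then give
$$\rho/\gamma\le K/2,\qquad \mu/K\le\rho/4,\qquad 4\mu m\le\Gamma. \tag{7}$$

*Step 1: the explored volume.* One circulation changes $f_\partial$ by at most $\eta\mu/K$ in $\ell_1$ norm. By the limit on the number of circulations, the total change in a phase is at most $8\Delta/\eta$.

A boundary arc starts with zero flow, and its vertex $v$ joins $A$ only when that flow reaches magnitude $\rho d_v$. Therefore
$$\operatorname{vol}(A)\le S+\frac{8P\Delta}{\eta\rho}\le\frac{345Pk_0}\eta .$$
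Since $w_h\ge1$, the network has at most $2r\operatorname{vol}(A)\le m$ arcs. This bound counts a vertex as soon as it qualifies for $A$, before its arcs are inserted. By induction, the size limit of the solver is never exceeded.

After Refresh, every boundary arc has $|\tilde f_v|<\rho d_v$. By (7), the reporting error and the next circulation each contribute at most $\rho/4$. Hence $|f_v|\le2\rho d_v$ whenever $v\in\partial A$, and so
$$\frac{f_v^2}{2\gamma d_v}\le\frac K2|f_v|\qquad(v\in\partial A). \tag{8}$$

*Step 2: properties of the objective.* Let $C(f)$ be defined like $\tilde C(f)$, but without the term $\frac\epsilon2\|\zeta\|_2^2$. The bounds on the block norms imply
$$\tilde C\le C\le(1+\epsilon)\tilde C,\qquad \tilde C(f)\ge\frac1{4\beta^2}\sum_b\|u_b\|_2^2 .$$
Put $B(f)=K\|f_\partial\|_1$. Since $2K|y|-4\mu\le H(y)\le2K|y|$, inequality (7) gives
$$\tilde C+2B-\Gamma\le\Phi\le\tilde C+2B. \tag{9}$$
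Summing $\xi|u_e|\le\epsilon u_e^2/(4\beta^2)+\beta^2\xi^2/\epsilon$ over the arcs in blocks gives
$$\|\ell f\|_1\le\epsilon\tilde C(f)+\Gamma+B(f). \tag{10}$$

The term of $\tilde C$ for a block is the conjugate of an $\epsilon$-strongly convex function. Its gradient in $u_b$ is therefore $(1/\epsilon)$-Lipschitz. A block has at most $r$ arcs, and $H''\le K^2/\mu$. By the choice of $\mu$,
$$\big\|(\nabla\Phi(f)-\nabla\Phi(f'))/\ell\big\|_\infty\le\|\ell(f-f')\|_\infty/\mu\qquad\text{for all }f,f'. \tag{11}$$

The maintained flow always routes $s$. For every $x\in\mathbb R^V$, Fenchel's inequality gives
$$\langle s,x\rangle=\sum_b\langle u_b,\zeta_b(x)\rangle+\sum_{v\in\partial A}f_vx_v\le\hat F(x)+C(f)+\sum_{v\in\partial A}\frac{f_v^2}{2\gamma d_v}.$$
Together with (8), this shows that at all times
$$(1-\epsilon)\hat W\le\tilde C(f)+B(f)/2. \tag{12}$$

*Step 3: progress.* Along the segment traversed by a Step, the flow stays within $2\eta\mu$ of $\tilde f$ in the norm $\|\ell\,\cdot\|_\infty$. By (11), each partial derivative of $\Phi$ stays within $3\eta\ell_e$ of $g_e$. Since $q=6\eta$, each circulation decreases $\Phi$ by at least
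$$q\eta\mu-3\eta^2\mu=3\eta^2\mu .$$

Refresh does not increase $\Phi$. New arcs carry zero flow and add nothing. When $v$ joins $A$, we have $K|f_v|\ge K\rho\ge4\mu$, so the removed term $H(f_v)$ is at least $K|f_v|$. By (8), the block replacing it costs at most $K|f_v|/2$.

*Step 4: a phase that ends with a certificate.* At that moment, each partial derivative of $\Phi$ is within $2\eta\ell_e\le\ell_e/3$ of $g_e$. Hence $\langle\nabla\Phi(f),\sigma\rangle\ge-\|\ell\sigma\|_1$ for every circulation $\sigma$.

Take $x$, $z$ and $p$ from Lemma 5.3, for the current set $A$. By the chain rule, $z=\sum_b\zeta_b^\top u_b'$, where $u_b'$ is a subgradient of $\frac12|\cdot|_b^2$ at $\zeta_b(x)$. Set $f'_e=c_eu'_e$ in blocks, and $f'_\partial=p$. Then $f'$ routes $s$, and
$$C(f')=F_A(x)\le(1+\epsilon)\hat W_A,\qquad B(f')\le K\Delta=\Gamma .$$
The difference $f'-f$ is a circulation, so convexity gives
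$$\Phi(f)\le\Phi(f')+\|\ell f\|_1+\|\ell f'\|_1 .$$
Substituting (9) and (10), we obtain
$$(1-\epsilon)\tilde C(f)+B(f)\le(1+\epsilon)\tilde C(f')+3B(f')+3\Gamma\le(1+3\epsilon)\hat W_A+6\Gamma. \tag{13}$$
By (12), the left side is at least $(1-2\epsilon)\hat W$. Therefore
$$\hat W_A\ge(1-5\epsilon)\hat W-6\Gamma. \tag{14}$$

*Step 5: correctness.* If the last phase ends with a certificate, then $\Gamma\le\epsilon\le\epsilon\hat W$, and (14) suffices.

Otherwise, some phase reaches its limit on circulations. By Step 3, that phase decreases $\Phi$ by more than $21\Gamma$. It is not the first phase, which starts with $\Phi\le2\kappa=\Gamma$ and keeps $\Phi\ge0$.

The preceding phase had parameter $2\Gamma$ and ended with a certificate. Since $K$ has been halved, (9) and (13) show that the current phase started with
$$\Phi\le\frac{(1+3\epsilon)\hat W+12\Gamma}{1-\epsilon}\le(1+5\epsilon)\hat W+14\Gamma .$$
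Throughout the phase, (9) and (12) give $\Phi\ge(1-\epsilon)\hat W-\Gamma$. Thus $21\Gamma<6\epsilon\hat W+15\Gamma$, which means $\Gamma<\epsilon\hat W$. Inequality (14) for the preceding phase now gives $\hat W_A\ge(1-17\epsilon)\hat W$. Enlarging $A$ preserves this bound.

*Step 6: running time.* Every hyperedge in the network has $w_h\le\operatorname{vol}(A)\le m$. The numbers $\kappa$, $1/\epsilon$, $\beta$, $\gamma^{\pm1}$ and $\Delta^{\pm1}$ are at most $m^{O(1)}$, and $\Phi=O(\kappa)$ throughout. Together with (6), these facts bound the lengths, gradients and step sizes as Theorem A.1 requires.

The gradient of a block's term in $u_b$ is the maximizer of an $\epsilon$-strongly concave function of at most $r$ variables. We need it to accuracy $\eta\xi$, which the ellipsoid method achieves in time $(r\log m)^{O(1)}$. Each report causes one such computation and at most $r$ updates. Building the trees and restarting the solver cost $r^{O(1)}m^{1+o(1)}$ in total. The number of Steps is
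$$O\Big(\frac{P\,\Gamma}{\eta^2\mu}\Big)=O\Big(\frac{P\,r\,m\,\beta^2}{\eta^2\epsilon^2}\Big).$$
Since $P$ and $1/\eta$ are $m^{o(1)}$, Theorem A.1 gives the stated time. ∎

### B.4 Deferred proofs from Section 7

Both constructions use quadratic forms $N_h^2\le\|\cdot\|_2^2$ that vanish exactly on constants. Such a form comes from the norm defined by $\|x\|_h^2=N_h(x)^2+\langle x,\mathbf 1\rangle^2/|h|$, which satisfies Assumption 2.1.

The objective $J$ is then quadratic and has a unique maximizer $x^*$. Moreover,
$$W=U(x^*)+\frac\lambda2\|x^*\|_D^2,\qquad W-J(x)\ge\frac\lambda2\|x-x^*\|_D^2 . \tag{15}$$

**Proof of Theorem 7.1.** For an integer $n\ge1$, put $\theta=n^{-1/(2-\alpha)}$ and $c=(1-\alpha)/12$. For three values $y_0,y_1,y_2$, define
$$X=y_0-y_1,\qquad Y=y_1-y_2,\qquad Q=\theta^{2-\alpha}X^2+Y^2-2c\theta XY .$$
Since $\theta^2\le\theta^{2-\alpha}=1/n$, the form $Q$ lies between $1-c$ and $1+c$ times $X^2/n+Y^2$.

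*The seminorm $\sqrt Q$ is $\alpha$-Markov.* If $\alpha=1$ or $XY=0$, the required inequality follows from the monotonicity of $\varphi$. Otherwise, let $\sigma_X$ and $\sigma_Y$ be the difference quotients of $\varphi\in\mathcal T_\alpha$ between $y_0,y_1$ and between $y_1,y_2$. It suffices to show that
$$c\theta|XY|(\sigma_X+\sigma_Y)\le\theta^{2-\alpha}X^2\sigma_X+Y^2\sigma_Y . \tag{16}$$

Let $R_X=\max(|y_0|,|y_1|)$ and $R_Y=\max(|y_1|,|y_2|)$. By (2), both $\sigma_X/\omega(R_X)$ and $\sigma_Y/\omega(R_Y)$ lie in $[1-\alpha,1+\alpha]$. Also, $R_X\le R_Y+|X|$ and $R_Y\ge|Y|/2$, so $R_X/R_Y\le3\max(1,|X/Y|)$. The same holds with $X$ and $Y$ exchanged. Consequently,
$$c\sigma_Y\le\tfrac12\max(1,|X/Y|)^\alpha\sigma_X,\qquad c\sigma_X\le\tfrac12\max(1,|Y/X|)^\alpha\sigma_Y .$$

If $|Y|\le\theta|X|$, then
$$c\theta|XY|\sigma_X\le c\theta^2X^2\sigma_X,\qquad c\theta|XY|\sigma_Y\le\tfrac12\theta X^2|Y/X|^{1-\alpha}\sigma_X,$$
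and each is at most $\frac12\theta^{2-\alpha}X^2\sigma_X$. If $|Y|>\theta|X|$, then
$$c\theta|XY|\sigma_Y\le cY^2\sigma_Y,\qquad c\theta|XY|\sigma_X\le\tfrac12\theta|Y|\max(|X|,|Y|)\sigma_Y,$$
and each is at most $\frac12Y^2\sigma_Y$. This proves (16).

*The instance.* Take one hyperedge of weight $8$ on the vertices $o,v_1,v_1',\dots,v_n,v_n'$, with
$$N_h(x)^2=\frac18\sum_{i=1}^nQ(x_o,x_{v_i},x_{v_i'})\le\|x_h\|_2^2 .$$
Attach $1/\lambda$ leaves to each $v_i$ and each $v_i'$, by edges of weight $1$ carrying the $\ell_2$ norm. The potential is $\alpha$-Markov. The seed is $\mathbf 1_{\{o\}}$, whose support has volume $8$.

By symmetry, $x^*$ has a value $y_0$ at $o$, a common value $y_1$ at all $v_i$, and a common value $y_2$ at all $v_i'$. Each leaf has $1/(1+2\lambda)$ times the value of its neighbour. Put $g=1+8\lambda+1/(1+2\lambda)\in[1,10]$. Stationarity at $v_i$ and $v_i'$ reads
$$-X/n+c\theta Y+(Y-c\theta X)+gy_1=0,\qquad -(Y-c\theta X)+gy_2=0 .$$
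Subtracting gives
$$(2+g+c\theta)Y=(\theta^{2-\alpha}+2c\theta)X .$$
Thus $|Y|=\Theta_\alpha(\theta|X|)$, including when $\alpha=1$. It follows that $|y_1|,|y_2|=O(\theta|X|)$ and $|y_0|=O(|X|)$. By (15),
$$W=\frac n2\big(Q+gy_1^2+gy_2^2\big)+4\lambda y_0^2=O(X^2),$$
where we used $n\theta^2=\theta^\alpha\le1$.

*Sparse vectors.* Pair the leaves of $v_i$ with those of $v_i'$. In each of the $n/\lambda$ pairs, the two values of $x^*$ differ by at least $|Y|/3$. An $(n/(2\lambda))$-sparse vector $x$ takes equal values on at least half of the pairs. Each such pair contributes at least $Y^2/18$ to $\|x-x^*\|_D^2$. By (15),
$$W-J(x)\ge\frac{nY^2}{72}=\Omega_\alpha\big(n^{-\alpha/(2-\alpha)}\big)\,W .$$
For small enough $\epsilon$, we can choose $n=\Theta_\alpha(\epsilon^{1-2/\alpha})$ so that the right side exceeds $\epsilon W$.

For general $S$, take $S/8$ disjoint copies. Both $W$ and the number of pairs are multiplied by $S/8$, and the same count applies. ∎

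**Proof of Theorem 7.2.** The hypotheses give $L\ge1$. Take a complete $b$-ary tree of depth $L$. Replace each node $v$ by two vertices $v^+$ and $v^-$, and put $X_v=(x_{v^+}-x_{v^-})/\sqrt2$.

For every internal node $v$, create a hyperedge of weight $3$ on the copies of $v$ and of its children, with
$$3N_h(x)^2=\Big(X_v-\frac1{\sqrt b}\sum_{v'\text{ child of }v}X_{v'}\Big)^2+\lambda\min_t\|x_h-t\mathbf 1\|_2^2 .$$
The right side is at most $3\|x_h\|_2^2$. For $b=2$, it lies between $\frac\lambda2\operatorname{osc}_h^2$ and $\frac92\operatorname{osc}_h^2$, so Lemma 4.2(2) gives the stated Markov exponent. Choose the seed with $\langle s,x\rangle=X_{\mathrm{root}}$. Then $S=6$.

By uniqueness and symmetry, $x^*_{v^+}=-x^*_{v^-}$, and $X_v^*=b^{-j/2}y_j$ at depth $j$ for some numbers $y_j$. On vectors of this form,
$$J=y_0-\frac12\sum_{j<L}(y_j-y_{j+1})^2-\frac12\sum_{j\le L}\nu_jy_j^2,\qquad \nu_j\in\{4\lambda,8\lambda\}.$$
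Define $g_L=\nu_L$ and $g_j=\nu_j+g_{j+1}/(1+g_{j+1})$. Stationarity gives
$$y_{j+1}=\frac{y_j}{1+g_{j+1}},\qquad g_0y_0=1,\qquad W=\frac{g_0y_0^2}2 .$$
Put $g=4\sqrt\lambda\le1$. Since $\nu_j\le g^2/2\le g-g/(1+g)$, backward induction shows that $g_j\le g$ for all $j$. Therefore
$$y_L^2\ge e^{-2gL}y_0^2\ge\sqrt\epsilon\cdot\frac W{2\sqrt\lambda}.$$

A $(b^L/2)$-sparse vector $x$ has $X_v=0$ at half of the leaves or more. Each such leaf contributes at least $3b^{-L}y_L^2$ to $\|x-x^*\|_D^2$. By (15),
$$W-J(x)\ge\frac{3\lambda}4y_L^2\ge\frac38\sqrt{\lambda\epsilon}\;W\ge\frac38\epsilon^{3/4}W>\epsilon W,$$
where the last two inequalities use $\epsilon\le\lambda^2\le1/256$. ∎
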